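\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\rd}{\mathrm{d}}

\title{Final Time Horizon Optimization for Linear Systems with Real Eigenvalues Can Have Superpolynomially Many Local Minima}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that the final time of a linear system can have superpolynomially many locally optimal values even when the system does not oscillate. For the cost of time plus control energy under linear terminal constraints, we construct diagonal systems with $n$ states and $n^{(1/4-o(1))\log_2 n}$ locally optimal horizons in $[1,2]$. These horizons are separated by arbitrarily high barriers, and all but one are suboptimal by any prescribed factor. Each is a fixed point of the free final time algorithm of Sun, Theodorou and Tsiotras. The examples have $n/2$ inputs, $n/2$ constraints and very large positive eigenvalues. For real spectra, we prove that only polynomially many such barriers fit between a horizon and its double if no eigenvalue is positive, or if the number of constraints or the dimension of the target is bounded. Finally, we bound the number of local minima for real spectra by $5^n$, and show that a bound $2^{n^{o(1)}}$ would settle the permanent versus determinant problem over the reals.
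\end{abstract}

\section{Introduction}

The duration of a maneuver is often unknown in advance, and it is natural to optimize it together with the control. Jacobson and Mayne \cite{jm} treated this problem with Differential Dynamic Programming (DDP). Sun, Theodorou and Tsiotras \cite{stt} expanded the value function around the nominal control, terminal multiplier and final time, in order to dispense with an initial guess near the optimum. They verified that their algorithm finds the exact solution for a double integrator, and applied it to a cart pole and a quadrotor. Later work includes bilevel methods \cite{dg}, horizon selection within the backward pass \cite{st}, Newton methods \cite{hfm}, and sweeps over all horizons of a discrete time linear problem \cite{dr}. The linear problem with a time and energy cost was studied by Verriest and Lewis \cite{vl}. Webb and van den Berg \cite{wb} noted that its cost may have several local minima in the horizon. For nilpotent systems with a point target, they found the best one by computing all roots of a polynomial.

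How far the success of a local method on the double integrator can extend depends on how many such minima there are. An undamped oscillator has arbitrarily many, so the question concerns systems with real eigenvalues. For these one might expect a small answer. Their time optimal bang-bang controls switch at most $n-1$ times per input \cite{pbgm}, in contrast with the oscillatory case \cite{dom}, and their free responses have at most $n-1$ isolated zeros. We know of no earlier example with real eigenvalues and superpolynomially many locally optimal horizons.

In this paper we construct one. It has $n^{(1/4-o(1))\log_2 n}$ local minima, lying in valleys of arbitrary depth (Theorem~\ref{th:lower}). Its dynamics consist of independent second order systems, coupled only through linear terminal constraints of the kind that \cite{stt} handles with a multiplier. It needs strong instability, many constraints and a target of large dimension. Theorem~\ref{th:upper} shows that all three are necessary for superpolynomially many deep valleys between a horizon and its double. Theorem~\ref{th:det} identifies the worst case, up to a polynomial change of dimension, with the number of sign changes of a determinant of exponential sums. These results count local minima for real data of unrestricted size. They are not running time bounds for arbitrary algorithms.

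The main step is to show that terminal constraints make an unstable linear system evaluate any branching program in exponentials of the final time. The program that we use adapts Carstensen's construction for parametric shortest paths \cite{car}, which was refined in \cite{ms,gr} and related to algebraic circuits in \cite{hy}. The link between real roots and the permanent is due to Koiran \cite{koi}; see also \cite{tav}. Koiran's conjectured polynomial bound on the real roots of sums of products of sparse polynomials was recently refuted \cite{tau}. We do not use that result.

\section{Problem Formulation and Analysis}

We consider the problem
\begin{equation}\label{eq:prob}
\min_{T>0,\;u(\cdot)}\int_0^T\big(1+|u(t)|^2\big)\,\rd t,\qquad
\dot x=Ax+Bu,\quad x(0)=x_0,\quad Cx(T)=y .
\end{equation}
Here $x\in\R^n$, the pair $(A,B)$ is controllable, and $C\in\R^{k\times n}$ has rank $k\ge1$. A weight on the control can be absorbed into $B$. Put
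\[
W(T)=\int_0^Te^{At}BB^\top e^{A^\top t}\,\rd t,\qquad G(T)=CW(T)C^\top,\qquad d(T)=Ce^{AT}x_0-y .
\]
For fixed $T$, the multiplier, the optimal control and the optimal cost are
\begin{equation}\label{eq:J}
\nu=2G^{-1}d,\qquad u(t)=-\tfrac12B^\top e^{A^\top(T-t)}C^\top\nu,\qquad J(T)=T+d^\top G^{-1}d .
\end{equation}
The function $J$ is analytic on $(0,\infty)$ and $J(T)\ge T$. It is therefore not constant, and its local minimizers are strict. We write $J^*=\inf J$. The double integrator of \cite{stt}, with control cost $\frac12Ru^2$, has $J(T)=T+3R/(2T^3)$, whose only stationary point is $(9R/2)^{1/4}$.

Every stationary point of $J$ is a fixed point of the algorithm of \cite{stt}. Indeed, $\dot W=AW+WA^\top+BB^\top$ gives
\begin{equation}\label{eq:H}
J'(T)=1+|u(T)|^2+\nu^\top C\dot x(T).
\end{equation}
Along the trajectory \eqref{eq:J}, the backward pass of \cite{stt} returns $V_{xx}=0$ and $V_x(t)=e^{A^\top(T-t)}C^\top\nu$. The feedforward correction $-u-\frac12B^\top V_x$ thus vanishes. The remaining update, with step size $\zeta$, is
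\[
\begin{bmatrix}\delta\nu\\ \delta T\end{bmatrix}
=-\zeta\begin{bmatrix}-G/2&C\dot x(T)\\ (C\dot x(T))^\top&0\end{bmatrix}^{-1}
\begin{bmatrix}Cx(T)-y\\ J'(T)\end{bmatrix}.
\]
If $J'(T)=0$, then $C\dot x(T)\ne0$ by \eqref{eq:H}. The matrix is then invertible and the update is zero.

We say that $J$ has $K$ \emph{valleys of depth} $\Gamma>1$ in an interval if the interval contains points $a_0<s_1<a_1<\dots<s_K<a_K$ with
\[
\min\{J(a_{i-1}),J(a_i)\}\ge\Gamma J(s_i),\qquad i=1,\dots,K .
\]
Each valley $(a_{i-1},a_i)$ contains a local minimizer.

\subsection{Derivation of a Network with Many Sign Changes}

A \emph{network} has vertices $1,\dots,N$, real sources $c_j$, real rates $r_j$, and real edge weights $w_{ij}$ for $i<j$. Its \emph{signals} are defined by
\begin{equation}\label{eq:signal}
f_j(T)=c_j+\sum_{i<j}w_{ij}\,e^{r_iT}f_i(T).
\end{equation}
An affine change of $T$ only changes the rates and the weights. We now build a small network with a signal that changes sign very often. The idea, from \cite{car,ms,gr}, is to make the cheapest path through a graph spell out the digits of the parameter. We give a complete proof, since we need explicit sizes and signs.

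Fix $m\ge1$, and put $b=2^m$ and $\pi_i=b^{m-i}$. Write each integer $0\le\theta<b^m$ as $\theta=\sum_{i=1}^m\theta_i\pi_i$ with digits $\theta_i\in\{0,\dots,b-1\}$, and set $\theta_0=0$.

A \emph{program} is a list of steps. Each step has a level in $\{1,\dots,m\}$, a sign $\sigma=\pm1$, and a cost of the form $g(z,\delta)+\kappa\delta T$. A \emph{run} starts at an integer position $z_0$. At each step it chooses a digit $\delta\in\{0,\dots,b-1\}$, pays the cost at its current position $z$, and moves to $z+\sigma\delta$. The run is \emph{correct} for $\theta$ if it chooses $\theta_j$ at every step of level $j$, for every $j$. The \emph{mirror image} of a program keeps the order of the steps, changes every sign, and replaces each $g(z,\delta)$ by $g(-z,\delta)$.

Leaving the costs open for the moment, let $\mathcal P_0$ be empty. Let $\mathcal P_i$ consist of $\mathcal P_{i-1}$, then a middle step of level $i$ and sign $+1$, then the mirror image of $\mathcal P_{i-1}$. It has $2^i-1$ steps and contains each of the levels $1,\dots,i$. By induction, the correct run has total displacement $\theta_{i-1}+\theta_i-\theta_{i-1}=\theta_i$ and stays within distance $2i(b-1)$ of its start.

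We claim that for each $i\le m$ and $Y\ge0$, the costs of $\mathcal P_i$ can be chosen with the following property.
\begin{quote}
For every $\theta$ and every $|z_0|\le Y$, at $T=\theta$ the correct run is the unique cheapest run from $z_0$, and its cost does not depend on $z_0$.
\end{quote}
This is trivial for $i=0$. For $i\ge1$, take the costs of $\mathcal P_{i-1}$ for the range $Y+2^ib$. Use them in the first block, use their mirror image in the last block, and charge nothing in the middle. Call this the primary cost. Every run from $|z_0|\le Y$ enters both blocks within the larger range. Hence the minimal primary cost does not depend on $z_0$. It is attained exactly by the $b$ \emph{candidate} runs, which are correct in both blocks and choose an arbitrary digit $\delta$ in the middle.

A secondary cost selects among the candidates. For each $j<i$, pick one step of level $j$ in the first block. Charge $-2\pi_j$ times the product of position and digit there, and $+2\pi_j$ times that product at the corresponding step of the last block. Suppose the correct run of $\mathcal P_{i-1}$ reaches this step with displacement $\Delta_j$. A candidate then visits the two steps at the positions $z_0+\Delta_j$ and $z_0+\theta_{i-1}+\delta-\Delta_j$, so the two charges add up to
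\[
2\pi_j\theta_j\,(\delta+\theta_{i-1}-2\Delta_j).
\]
At the middle step, charge $\pi_i\delta^2+(\pi_i-1)\delta-2\delta T$. Put $\rho=\sum_{j>i}\theta_j\pi_j\in[0,\pi_i-1]$. At $T=\theta$, the secondary cost of a candidate is a function of $\theta$ alone plus
\[
h(\delta)=\pi_i\delta^2+(\pi_i-1)\delta-2\delta(\pi_i\theta_i+\rho).
\]
The difference
\[
h(\delta+1)-h(\delta)=2\pi_i(\delta+1-\theta_i)-1-2\rho
\]
is negative for $\delta<\theta_i$ and positive for $\delta\ge\theta_i$. So $\delta=\theta_i$ is the unique best candidate. There are finitely many $\theta$, $z_0$ and runs. Adding a sufficiently large multiple of the primary cost to the secondary cost therefore proves the claim.

Now take $i=m$ and $Y=0$. Let step $t=1,\dots,\ell$, where $\ell=2^m-1$, have sign $\sigma_t$ and cost $g_t(z,\delta)+\kappa_t\delta T$. Fix $\gamma>0$. The network has a vertex $(0,0)$ with source $1$ and rate $0$, the vertices $(t,z)$ with $1\le t\le\ell$ and $|z|\le2m(b-1)$, and a sink. All other sources are zero.

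Whenever both vertices exist, join $(t-1,z)$ to $(t,z+\sigma_t\delta)$ with weight $e^{-\gamma g_t(z,\delta)}$, multiplied by $(-1)^\delta$ at the unique step of level $m$. Join every $(\ell,z)$ to the sink with weight $1$. A run from $0$ with digits $\delta_t$ and positions $z_t$ satisfies
\[
\sum_{t=1}^{\ell}\kappa_t\delta_t=\sum_{t=1}^{\ell}(\kappa_t\sigma_t-\kappa_{t+1}\sigma_{t+1})z_t,
\qquad\text{where }\kappa_{\ell+1}\sigma_{\ell+1}=0 .
\]
Accordingly, give $(t,z)$ the rate $-\gamma(\kappa_t\sigma_t-\kappa_{t+1}\sigma_{t+1})z$.

The signal at the sink is then the sum of $\pm e^{-\gamma\,\mathrm{cost}}$ over the runs that stay in the range. These include all correct runs. For large $\gamma$, the correct run dominates the sum at each $T=\theta$. Its sign is $(-1)^{\theta_m}=(-1)^\theta$, since $b$ is even. The number of vertices is $2+(2^m-1)(4m(b-1)+1)\le4m4^m-2$. Hence we have the following.

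\begin{lemma}\label{le:net}
For each $m\ge1$, some network with at most $4m4^m-2$ vertices has a signal whose sign at $T=\theta$ is $(-1)^\theta$, for $\theta=0,1,\dots,2^{m^2}-1$.
\end{lemma}

\subsection{Terminal Conditions}

We next impose the equations \eqref{eq:signal} through terminal conditions. Let a network and numbers $\alpha_j\ge0$ be given. Our goal is to approximate
\[
J_0(T)=T+\sum_{j=1}^N\alpha_jf_j(T)^2
\]
on a bounded range of horizons. By continuity, we may assume that every $\alpha_j$ is positive and every $r_j$ is nonzero. For $\mu>\max_j|r_j|$ put $\beta_j=\sqrt{2\mu/\alpha_j}$, and assign to vertex $j$ one input and two states:
\begin{equation}\label{eq:sys}
\dot p_j=\mu p_j+\beta_ju_j,\qquad \dot q_j=(\mu+r_j)q_j+\beta_ju_j,\qquad p_j(0)=-c_j,\quad q_j(0)=0 .
\end{equation}
The terminal conditions are
\begin{equation}\label{eq:term}
p_j(T)=\sum_{i<j}w_{ij}\,q_i(T),\qquad j=1,\dots,N .
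\end{equation}
They have full rank, and the system is controllable because $r_j\ne0$.

For large $\mu$, an efficient input acts like an impulse at time zero. An impulse that adds $\eta_j$ to both states costs about $\alpha_j\eta_j^2$. After division by $e^{\mu T}$, the conditions \eqref{eq:term} force $\eta_j=f_j(T)$. We make this precise through the Gramian.

The matrix $W(T)$ is block diagonal. Index the rows and columns of block $j$ by $a,a'\in\{0,r_j\}$. Direct integration gives $e^{-2\mu T}W(T)=\overline W_\mu(T)-e^{-2\mu T}E_\mu$, where
\[
\overline W_\mu(T)_{aa'}=\frac{2\mu\,e^{(a+a')T}}{\alpha_j(2\mu+a+a')},\qquad
(E_\mu)_{aa'}=\beta_j^2\int_0^\infty e^{-(2\mu+a+a')t}\,\rd t=\frac{2\mu}{\alpha_j(2\mu+a+a')} .
\]
The matrix $E_\mu$ is a Gram matrix, so it is positive semidefinite, and it stays bounded as $\mu\to\infty$. Block $j$ of $\overline W_\mu(T)$ tends to $\alpha_j^{-1}(1,e^{r_jT})^\top(1,e^{r_jT})$.

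Let $S(T)$ be the unit lower triangular matrix with $S_{ji}=-w_{ij}e^{r_iT}$ for $i<j$, so that \eqref{eq:signal} reads $Sf=c$. Then, uniformly on every interval $[0,\tau]$,
\[
C\overline W_\mu(T)C^\top\longrightarrow S(T)\,\mathrm{diag}(\alpha_j^{-1})\,S(T)^\top\succ0 .
\]
Since $d(T)=-e^{\mu T}c$, we obtain, uniformly on $(0,\tau]$,
\[
J(T)-T=c^\top\big(e^{-2\mu T}G(T)\big)^{-1}c\;\ge\;c^\top\big(C\overline W_\mu(T)C^\top\big)^{-1}c\longrightarrow\sum_j\alpha_jf_j(T)^2 .
\]
On $[1,\tau]$ the term $e^{-2\mu T}E_\mu$ tends uniformly to zero, so the two sides of the inequality have the same limit there. This proves the next statement.

\begin{lemma}\label{le:real}
Let a network with $N$ vertices, numbers $\alpha_j\ge0$, $\varepsilon>0$ and $\tau\ge2$ be given. There is a problem of the form \eqref{eq:sys}--\eqref{eq:term}, with $2N$ states and positive eigenvalues, such that $J>J_0-\varepsilon$ on $(0,\tau]$ and $J<J_0+\varepsilon$ on $[1,\tau]$.
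\end{lemma}

\subsection{Growth of the Gramian}

The construction above relies on a Gramian that changes very quickly. For the upper bounds we show that this requires instability. Suppose that the eigenvalues of $A$ are real and at most $\lambda$, where $\lambda\ge0$. Fix $\tau>0$, and put $h=\tau/n$, $X=e^{Ah}$ and $\rho=e^{\lambda h}\ge1$. The eigenvalues $z_1,\dots,z_n$ of $X$ lie in $(0,\rho]$.

By Newton's interpolation formula and the Cayley--Hamilton theorem,
\[
X^j=\sum_{i=0}^{n-1}H_{j-i}(z_1,\dots,z_{i+1})\prod_{l=1}^{i}(X-z_lI).
\]
Here $H_{j-i}$ is the complete homogeneous symmetric polynomial of degree $j-i$. It has $\binom ji$ terms and is zero for $i>j$. Thus $X^j=\sum_{i<n}c_{ji}X^i$ with
\[
\sum_i|c_{ji}|\le\sum_i\binom ji\rho^{j-i}(2\rho)^i\le(3\rho)^j .
\]
Since $W(\tau)=\sum_{i<n}X^iW(h)(X^i)^\top$, the Cauchy--Schwarz inequality gives $X^jW(h)(X^j)^\top\preceq(3\rho)^{2j}W(\tau)$. Summing over $j<2n$,
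\[
W(2\tau)\preceq2n(3\rho)^{4n}W(\tau)\preceq e^{6n+4\lambda\tau}W(\tau).
\]
So $\ln\det G$ increases by at most $k(6n+4\lambda\tau)$ on $[\tau,2\tau]$.

Cut this interval into pieces on which $\ln\det G$ increases by at most $\ln\frac32$. At most $1+\frac52k(6n+4\lambda\tau)$ pieces are needed. On a piece $[t,t']$, the eigenvalues of $G(t)^{-1}G(T)$ are at least $1$, because $G$ is nondecreasing, and their product is at most $\frac32$. We conclude as follows.

\begin{lemma}\label{le:gram}
If the eigenvalues of $A$ are real and at most $\lambda\ge0$, then $[\tau,2\tau]$ can be cut into at most $16k(n+\lambda\tau)$ intervals $[t,t']$, on each of which $G(t)\preceq G(T)\preceq\frac32G(t)$.
\end{lemma}

\section{Results}

\subsection{Cart Poles}

We first apply the construction to obtain the lower bound. The system \eqref{eq:sys} is the unstable part of a bank of linearized cart poles. A pole of length $l$ on a cart with acceleration $\beta u$ obeys $l\ddot\vartheta=g\vartheta-\beta u$. With $\omega=\sqrt{g/l}$, the coordinate $p=-l(\dot\vartheta+\omega\vartheta)$ satisfies $\dot p=\omega p+\beta u$. So each vertex is a cart that carries two poles of slightly different lengths. The other coordinates enter neither the cost nor the constraints, and including them does not change $J$.

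\begin{theorem}\label{th:lower}
Let $m\ge1$, $K=2^{m^2}-1$, $\Gamma>1$ and $i_*\in\{1,\dots,K\}$, and put $a_i=1+i/K$. There is a problem \eqref{eq:prob} with $n\le8m4^m$ states, $n/2$ inputs, $n/2$ terminal constraints, and a diagonal matrix $A$ with positive diagonal entries, such that:
\begin{enumerate}
\item[(a)] the $K$ intervals $(a_{i-1},a_i)\subset[1,2]$ are valleys of depth $\Gamma$;
\item[(b)] each of them contains a local minimizer of $J$ with $J''>0$;
\item[(c)] $J(T)>\Gamma J^*$ for every $T>0$ outside $(a_{i_*-1},a_{i_*})$.
\end{enumerate}
\end{theorem}

\begin{proof}
Replace $T$ by $K(T-1)$ in Lemma~\ref{le:net}. This gives a signal $f$ with sign $(-1)^i$ at $a_i$. Choose zeros $s_i\in(a_{i-1},a_i)$ of $f$. Two more vertices produce the signal $\hat f(T)=e^T-e^{s_{i_*}}$, so the network has at most $4m4^m$ vertices.

Since $\hat f$ is increasing and vanishes at $s_{i_*}$, there is $\hat\alpha$ with $\hat\alpha\hat f^2\ge6\Gamma+1$ outside $(a_{i_*-1},a_{i_*})$. Put $Q=3+\hat\alpha\max_{[1,2]}\hat f^2$, and choose $\alpha$ with $\alpha f(a_i)^2\ge2\Gamma Q+1$ for all $i$. Apply Lemma~\ref{le:real} to $J_0=T+\alpha f^2+\hat\alpha\hat f^2$, with $\varepsilon=1$ and $\tau=6\Gamma$. For $T>\tau$ use $J(T)\ge T$. We get
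\[
J(s_i)<Q,\qquad J(a_i)>2\Gamma Q,\qquad J(s_{i_*})<3,\qquad J>6\Gamma\ \text{ outside }(a_{i_*-1},a_{i_*}).
\]

Write $J=T+E(T)$. By Sard's theorem, there is $\eta\in[1,2]$ such that $-1/\eta$ is a regular value of $E'$. Replacing $B$ by $B/\sqrt\eta$ changes the cost to $T+\eta E(T)$, all of whose stationary points are nondegenerate. The new cost lies between $J$ and $2J$, so (a), (b) and (c) hold for it.
\end{proof}

Here $m\ge(\frac12-o(1))\log_2n$, so $K\ge n^{(1/4-o(1))\log_2n}$. By Section~2, all $K$ minimizers are fixed points of the algorithm of \cite{stt}, for every step size. We make no claim about which of them attract that iteration. Exact second order terms would not expose the $K-1$ bad ones, since $J''>0$ at each. A continuous descent on $J$ cannot pass a strict local minimizer, so it reaches the optimum only from the optimal valley or its two neighbors. Listing all stationary horizons, as \cite{wb} does for nilpotent systems, takes superpolynomially many steps.

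\subsection{Integrators, Few Constraints and Point Targets}

In this subsection we show which features of the example cannot be removed.

\begin{theorem}\label{th:upper}
Let $A$ in \eqref{eq:prob} have real eigenvalues, all at most $\lambda\ge0$, and let $\tau>0$.
\begin{enumerate}
\item[(a)] $J$ has at most $\min\big\{5^n,\binom{n+4k}{n}\big\}$ local minimizers in $(0,\infty)$.
\item[(b)] $J$ has at most $16k(n+1)^2(n+\lambda\tau)$ valleys of depth $2$ in $[\tau,2\tau]$.
\item[(c)] $J$ has at most $16n^2(n+1)^{8(n-k)+4}$ valleys of depth $2$ in $[\tau,2\tau]$.
\end{enumerate}
\end{theorem}

Part (a) is polynomial in $n$ for a bounded number of constraints. Part (b) gives $O(n^4)$ for integrators, for stable systems with real eigenvalues, and for the nilpotent linearization of a quadrotor in \cite{wb}. It also shows that the largest eigenvalue in Theorem~\ref{th:lower} must be superpolynomial when $\Gamma\ge2$. Part (c) gives $O(n^6)$ for a point target, however unstable the system is.

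\begin{proof}
Say that a function is \emph{generated} by a square matrix $F$ if it is a linear combination of the entries of $e^{FT}$. We only use matrices with real eigenvalues, one of which is zero. The functions generated by $F$ then include the constants and are closed under differentiation. A product of functions generated by $F$ and $F'$ is generated by $F\otimes I+I\otimes F'$. A nonzero function generated by a matrix of size $D$ has fewer than $D$ real zeros. This follows from Rolle's theorem, since the function is annihilated by a product of $D$ real first order operators with constant coefficients.

(a) Any finite set of strict local minimizers persists under small changes of $A$. By perturbing the diagonal of a real triangular form, we may assume that the eigenvalues $\lambda_i$ are distinct and that no sum $\lambda_i+\lambda_j$ vanishes. We then change coordinates to make $A$ diagonal. With $z_i=e^{\lambda_iT}$,
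\[
W_{ij}=(BB^\top)_{ij}\frac{z_iz_j-1}{\lambda_i+\lambda_j},\qquad \dot W_{ij}=(BB^\top)_{ij}z_iz_j .
\]
We have $J'=1+2\dot d^\top G^{-1}d-d^\top G^{-1}\dot GG^{-1}d$, and a Schur complement gives
\begin{equation}\label{eq:det}
(-1)^k(\det G)^2J'=\det\begin{bmatrix}\dot G&G&\dot d\\ G&0&d\\ -\dot d^\top&-d^\top&1\end{bmatrix}.
\end{equation}
The entries of $G$ and $\dot G$ have degree at most $2$ in $z$, and those of $d$ and $\dot d$ have degree at most $1$. So the determinant has total degree at most $4k$.

To bound its degree in one variable $z_i$, recombine the constraints so that column $i$ of $C$ vanishes outside the first row. This multiplies the determinant by a nonzero constant. Now give weight $1$ to rows and columns $1$ and $k+1$, and weight $0$ to the others. The degree of each entry in $z_i$ is at most the sum of its row and column weights. The determinant therefore has degree at most $4$ in $z_i$.

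Hence \eqref{eq:det} is a sum of at most $\min\{5^n,\binom{n+4k}{n}\}$ real exponentials. It is not identically zero, so it has fewer real zeros than terms.

For (b) and (c) we use the following count. Suppose $[\tau,2\tau]$ is cut into $P$ pieces, and on each piece $\frac23\tilde J\le J\le\tilde J$ for some differentiable $\tilde J$ with fewer than $D$ stationary points. A valley of depth $2$ either contains one of the $P-1$ cut points or has its closure in one piece. In the second case $\tilde J(a_{i-1}),\tilde J(a_i)\ge\frac43\tilde J(s_i)$, so the valley contains a stationary point of $\tilde J$. Hence there are at most $PD$ valleys. Each $\tilde J$ below is analytic and at least $T$ on all of $(0,\infty)$, so $\tilde J'\not\equiv0$.

(b) On each piece $[t,t']$ of Lemma~\ref{le:gram}, take $\tilde J(T)=T+d(T)^\top G(t)^{-1}d(T)$. The entries of $d$ are generated by the block diagonal matrix $A\oplus0$ of size $n+1$. So $\tilde J'$ is generated by a matrix of size $D=(n+1)^2$.

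(c) We first reflect the stable eigenvalues by feedback. Choose coordinates with $A=A_s\oplus A_u$, where $A_s$ carries the negative eigenvalues, and split $B$ into $B_s$ and $B_u$ accordingly. Let $W_s\succ0$ solve $A_sW_s+W_sA_s^\top+B_sB_s^\top=0$. Put $\Pi=W_s^{-1}\oplus0$ and $\check A=A+BB^\top\Pi$. Then
\[
A^\top\Pi+\Pi A+\Pi BB^\top\Pi=0 .
\]
The matrix $\check A$ is block triangular with diagonal blocks $-W_sA_s^\top W_s^{-1}$ and $A_u$, so its eigenvalues are real and nonnegative.

With $v=u-B^\top\Pi x$, every trajectory satisfies $\dot x=\check Ax+Bv$ and $|u|^2=|v|^2+\frac{\rd}{\rd t}x^\top\Pi x$. Comparing the least energies needed to reach a given state from the origin, we find
\[
W(T)^{-1}=\Pi+e^{-\check A^\top T}\,\check W(T)^{-1}e^{-\check AT},
\]
where $\check W$ is the Gramian of the controllable pair $(-\check A,B)$. Lemma~\ref{le:gram} applies to this pair with $C=I$ and $\lambda=0$, and gives $P\le16n^2$ pieces. On a piece $[t,t']$, the matrix
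\[
\Omega(T)=\Pi+e^{-\check A^\top T}\,\check W(t)^{-1}e^{-\check AT}
\]
satisfies $\frac23\Omega(T)\preceq W(T)^{-1}\preceq\Omega(T)$.

Write the target as $\{x_f+U\xi:\xi\in\R^{n-k}\}$, with $U$ of full column rank. Put $\chi(T)=e^{AT}x_0-x_f$ and $\Xi=[\,U\ \ \chi\,]$. Since $J=T+\min_\xi(\chi-U\xi)^\top W^{-1}(\chi-U\xi)$, we may take
\[
\tilde J=T+\min_\xi(\chi-U\xi)^\top\Omega\,(\chi-U\xi)=T+\frac{\det(\Xi^\top\Omega\,\Xi)}{\det(U^\top\Omega U)} .
\]
The entries of $\Xi$ and $e^{-\check AT}\Xi$ are generated by one matrix of size $(n+1)^2$. Those of $\Xi^\top\Omega\,\Xi$ are therefore generated by one matrix of size $(n+1)^4$. The function $\det(U^\top\Omega U)^2\tilde J'$ is a polynomial of degree at most $2(n-k)+1$ in these entries and their derivatives. It is thus generated by a matrix of size $D=(n+1)^{8(n-k)+4}$.
\end{proof}

\subsection{General Systems with Real Eigenvalues}

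Let $M(n)$ be the largest number of local minimizers of $J$ over all problems \eqref{eq:prob} with at most $n$ states and real eigenvalues. Theorems~\ref{th:lower} and~\ref{th:upper} give
\[
n^{(1/4-o(1))\log_2n}\le M(n)\le5^n .
\]
We do not close this gap, but we can identify the question on which it depends. Let $Z(N)$ be the largest number of sign changes on $\R$ of the determinant of an $N\times N$ matrix whose entries are sums of at most $N$ terms $ce^{rT}$, with $c$ and $r$ real.

\begin{theorem}\label{th:det}
There is a constant $c_0$ such that $M(n)\le Z(3n^2)$ and $Z(n)\le M(n^{c_0})$ for all $n\ge2$. Moreover, if $M(n)\le2^{n^{o(1)}}$, then the permanent cannot be written as the determinant of a matrix of polynomial size with real affine entries.
\end{theorem}

\begin{proof}
After the perturbation in the proof of Theorem~\ref{th:upper}(a), each local minimizer is a sign change of \eqref{eq:det}. That determinant has size $2k+1\le3n^2$, and its entries have at most $1+n(n+1)/2$ terms. This gives the first inequality.

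For the second we use the following theorem of Mahajan and Vinay \cite{mv}. There is an acyclic graph of size $n^{O(1)}$, with edges labeled by $\pm1$ or by entries of an $n\times n$ matrix, such that the determinant is the sum, over all paths between two fixed vertices, of the products of the labels. Give its vertices rate $0$. Replace an edge labeled $\sum_lc_le^{r_lT}$ by parallel paths, each with one new vertex of rate $r_l$ and with edge weights $c_l$ and $1$. A determinant with $Z(n)$ sign changes thus becomes a signal $f$ of a network of size $n^{O(1)}$. Move the sign changes into $(1,2)$ by an affine change of $T$. Lemma~\ref{le:real}, applied to $T+\alpha f^2$ with $\alpha$ large, then gives $Z(n)$ valleys.

The last assertion follows the argument of \cite{koi,tav}. By Valiant's theorem \cite{val}, a sum over $\{0,1\}^m$ of a formula of size $m^{O(1)}$ is the permanent of a matrix of size $m^{O(1)}$ whose entries are variables or real constants. This applies to
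\[
\sum_{\epsilon\in\{0,1\}^m}\ \prod_{0\le i\le j<m}\big(1+\epsilon_i\epsilon_j(z_{ij}-1)\big).
\]
If the permanent had determinantal expressions of polynomial size, so would this polynomial. Substitute $z_{ii}=e^{\gamma(2^{i+1}T-4^i)}$ and $z_{ij}=e^{-\gamma2^{i+j+1}}$ for $i<j$, and change the sign of $z_{00}$. The result is
\[
\sum_{\theta=0}^{2^m-1}(-1)^\theta e^{\gamma(2\theta T-\theta^2)} .
\]
For large $\gamma$ it has sign $(-1)^\theta$ at $T=\theta$. Hence $Z(m^{O(1)})\ge2^m-1$, and so $M(m^{O(1)})\ge2^m-1$. This contradicts $M(n)\le2^{n^{o(1)}}$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{jm} D. H. Jacobson and D. Q. Mayne. \emph{Differential Dynamic Programming}. American Elsevier, 1970.

\bibitem{stt} W. Sun, E. Theodorou, and P. Tsiotras. Model based reinforcement learning with final time horizon optimization. arXiv:1509.01186, 2015.

\bibitem{dg} A. De Marchi and M. Gerdts. Free finite horizon LQR: a bilevel perspective and its application to model predictive control. \emph{Automatica}, 100:299--311, 2019.

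\bibitem{st} K. Stachowicz and E. A. Theodorou. Optimal-horizon model-predictive control with differential dynamic programming. arXiv:2111.09207, 2021.

\bibitem{hfm} G. Ha, K. Fujimoto, and I. Maruta. Free-horizon Newton method for nonlinear optimal control. arXiv:2608.07108, 2026.

\bibitem{dr} V. Dinesh and S. Roy. Shifted-chart composition for horizon-optimal time-varying LQR. arXiv:2610.14621, 2026.

\bibitem{vl} E. I. Verriest and F. L. Lewis. On the linear quadratic minimum-time problem. \emph{IEEE Transactions on Automatic Control}, 36(7):859--863, 1991.

\bibitem{wb} D. J. Webb and J. van den Berg. Kinodynamic RRT*: optimal motion planning for systems with linear differential constraints. arXiv:1205.5088, 2012.

\bibitem{pbgm} L. S. Pontryagin, V. G. Boltyanskii, R. V. Gamkrelidze, and E. F. Mishchenko. \emph{The Mathematical Theory of Optimal Processes}. Interscience, 1962.

\bibitem{dom} O. Dalin, A. Ovseevich, and M. Margaliot. On the asymptotic switching density in time-optimal control of linear systems. arXiv:2609.07431, 2026.

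\bibitem{car} P. J. Carstensen. \emph{The Complexity of Some Problems in Parametric Linear and Combinatorial Programming}. PhD thesis, University of Michigan, 1983.

\bibitem{ms} K. Mulmuley and P. Shah. A lower bound for the shortest path problem. \emph{Journal of Computer and System Sciences}, 63(2):253--267, 2001.

\bibitem{gr} K. Gajjar and J. Radhakrishnan. Parametric shortest paths in planar graphs. In \emph{FOCS}, 2019. arXiv:1811.05115.

\bibitem{hy} P. Hrube\v{s} and A. Yehudayoff. Shadows of Newton polytopes. In \emph{Computational Complexity Conference}, 2021.

\bibitem{koi} P. Koiran. Shallow circuits with high-powered inputs. In \emph{Innovations in Computer Science}, 2011.

\bibitem{tav} S. Tavenas. \emph{Bornes inf\'erieures et sup\'erieures dans les circuits arithm\'etiques}. PhD thesis, \'Ecole Normale Sup\'erieure de Lyon, 2014.

\bibitem{tau} A disproof of the $\tau$-conjecture for Newton polygons. Preprint, arXiv:2612.49731.

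\bibitem{mv} M. Mahajan and V. Vinay. Determinant: combinatorics, algorithms, and complexity. \emph{Chicago Journal of Theoretical Computer Science}, Article 5, 1997.

\bibitem{val} L. G. Valiant. Completeness classes in algebra. In \emph{STOC}, pages 249--261, 1979.

\end{thebibliography}

\end{document}
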